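# Optimal maximal bias of estimating equations of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many robust estimators are roots of a weighted score equation, and one would like to know which weight gives the smallest maximal bias. This paper treats the question for estimating equations whose kernel involves $m$ observations at a time. The model is the $d$-variate normal location model with identity covariance and a fixed proportion $\varepsilon<1/2$ of arbitrary outliers, and every root is counted. Among translation and rotation equivariant kernels whose standardized variance is at most a large constant, the smallest maximal bias is of exact order $\sqrt d$ for $m=1$ and $1+(d/m)^{1/4}$ for every $m\ge2$. Hence in high dimension one pairwise equation beats every choice of weight, while a dimension-free bias requires $m$ of order $d$. Weaker forms of the lower bound are proved for arbitrary bounded kernels and for approximate minimizers of bounded invariant divergences. In normal linear regression, an equivariant equation with polynomially bounded standardized variance has infinite maximal bias unless $m$ is of order $d$, up to a logarithmic factor.

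**AMS subject classifications:** Primary 62F35; secondary 62H12.
**Keywords and phrases:** Estimating equation, high dimension, latent bias, maximal bias, U-statistic.

## 1. Introduction

A few outliers can move a root of the likelihood equation arbitrarily far. A common remedy multiplies the score $s(x;\theta)$ by a weight that is small at improbable observations (Windham, 1995; Basu et al., 1998; Fujisawa and Eguchi, 2008). For a general weight $\xi(l(x;\theta))$, where $l$ is the log-likelihood, Fujisawa (2013) studied the normalized equation

$$
\frac{\sum_i\xi(l(x_i;\theta))s(x_i;\theta)}{\sum_i\xi(l(x_i;\theta))}
=\frac{\mathrm E_{f_\theta}[\xi(l(x;\theta))s(x;\theta)]}{\mathrm E_{f_\theta}[\xi(l(x;\theta))]}. \tag{1.1}
$$

He showed that the latent bias, that is, the difference between the limiting root and the target, is small when the outliers receive little weight. He ended by asking which weight has the smallest maximal bias. His regression version of (1.1) is a V-statistic, so its kernel involves two observations. This suggests a wider question. How small can the maximal bias of an estimating equation be, if its kernel may be any function of $m$ observations?

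We call $m$ the order of the equation. M-estimators have order one, and minimum kernel Stein discrepancy estimators have order two (Barp et al., 2019). The Hodges–Lehmann type estimators of Chaudhuri (1992) have arbitrary order, and the median of Oja (1983) has order $d$.

Order one is known to be affected by the dimension. The breakdown points of monotone M-estimators of scatter and of generalized M-estimators of regression tend to zero as $d$ grows (Maronna, 1976; Maronna, Bustos and Yohai, 1979). The bias of the spatial median can be of order $\sqrt d$ (Lai, Rao and Vempala, 2016). He and Simpson (1993) showed that locally linear estimators pay a dimension-dependent price as $\varepsilon\to0$, but this does not determine the bias at a fixed $\varepsilon$.

On the other hand, a dimension-free bias is attained by depth and projection estimators (Chen and Tyler, 2002; Adrover and Yohai, 2002), and in polynomial time by filtering (Diakonikolas et al., 2016, 2023). To my knowledge, it was not known whether any equation of bounded order can do the same, or how the best bias depends on the order.

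This paper determines that dependence in the normal location model, for equivariant kernels of bounded standardized variance. The optimal maximal bias is of order

$$
\sqrt d\quad(m=1),\qquad\qquad 1+(d/m)^{1/4}\quad(m\ge2).
$$

Thus no weight in (1.1) improves on the rate of the spatial median. Passing to pairs replaces this rate by its square root, and no further gain in the exponent is possible at any fixed order. The lower bound is pointwise: each parameter value at a distance between one and the stated bound is an exact root under some contamination. In regression the corresponding statement holds at every distance, for orders up to nearly $d$.

The lower bounds use distributions with a hidden direction, as in Diakonikolas, Kane and Stewart (2017), and the duality between moment matching and polynomial approximation (Lepski, Nemirovski and Spokoiny, 1999). The order is the samplewise degree of Brennan et al. (2021). A related fourth power appears in the sample complexity of robust mean testing (Canonne et al., 2023). Those works concern tests and algorithms. To obtain exact roots, we cancel only odd moments and then use analytic continuation in a mixing proportion.

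Section 2 gives the definitions, and Section 3 gives the optimal bias. Section 4 treats general kernels and minimum divergence estimators. Section 5 treats regression, and Section 6 lists remaining problems. The proofs are in the appendices.

## 2. Estimating equation

Let $f_\theta=N(\theta,I_d)$ with $d\ge4$, and fix $\varepsilon\in(0,1/2)$. The letters $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. Let $\mathcal G(\theta^*)$ be the set of distributions

$$
g=(1-\varepsilon)f_{\theta^*}+\varepsilon\delta ,
$$

where $\delta$ is any distribution. An estimating equation of order $m$ equates to zero a U- or V-statistic with a measurable kernel $\psi(x_1,\dots,x_m;\theta)\in\mathbb R^d$. Its population version is

$$
\Psi(g,\theta)=\int\psi(x_1,\dots,x_m;\theta)\,dg(x_1)\cdots dg(x_m)=0 .
$$

We call $\theta$ a root if the integral converges absolutely and vanishes. The maximal bias is

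$$
B(\psi)=\sup\{|\theta-\theta^*|:\ \theta^*\in\mathbb R^d,\ g\in\mathcal G(\theta^*),\ \Psi(g,\theta)=0\},
$$

with $B(\psi)=\infty$ if some $g$ has no root.

The kernel is *equivariant* if it has the form $\psi(x_1-\theta,\dots,x_m-\theta)$ and $\psi(Ox_1,\dots,Ox_m)=O\psi(x_1,\dots,x_m)$ for all orthogonal $O$. In this model, (1.1) has an equivariant kernel of order one for every $\xi$. For an equivariant kernel, define

$$
\|\psi\|^2=\mathrm E_{f_0}|\psi|^2,\qquad
\lambda=\frac1d\,\mathrm E_{f_0}\Big[\psi\cdot\sum_{i=1}^m x_i\Big],\qquad
K(\psi)=\frac{m\|\psi\|^2}{d\lambda^2}.
$$

We put $K(\psi)=\infty$ if $\|\psi\|=\infty$ or $\lambda=0$. The derivative of $\Psi(f_{\theta^*},\theta)$ at $\theta=\theta^*$ is $-\lambda I$. When the kernel is averaged over disjoint blocks of $n$ observations, the sandwich formula gives the covariance $K(\psi)I/n$. We therefore call $K(\psi)$ the *standardized variance*. It is at least one, with equality for the sample mean. Let

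$$
B_m(K)=\inf\{B(\psi):\ \psi\text{ is equivariant of order }m,\ K(\psi)\le K\}.
$$

## 3. Maximal bias

**Theorem 3.1.** *There is $K_0=K_0(\varepsilon)$ such that, for all $K\ge K_0$, we have $c\sqrt d\le B_1(K)\le C\sqrt d$ and*

$$
c\left\{1+\frac{(d/m)^{1/4}}{1+\log K/\log m}\right\}\le B_m(K)\le C\left\{1+(d/m)^{1/4}\right\}\qquad(m\ge2).
$$

For fixed $K$, the bounds agree up to a constant factor for all $m$ and $d$. The same holds if $K$ is a fixed power of $m$. Allowing $K$ to be a power of $d$ gains at most a factor of order $\log d$. The theorem follows from two more precise statements.

### 3.1. An optimal equation

Write $u_i=(x_i-\theta)/|x_i-\theta|$ and $c_0=(1-2\varepsilon)/4$. Apart from a smoothing that guarantees a root, the equation of order two is

$$
\sum_{i\ne j}\{c_0+2\,\mathrm{sign}(u_i\cdot u_j)\}\,u_i=0. \tag{3.1}
$$

This is a weighted spatial median in which the weight of each observation is decided by a vote of the others. An outlier that pulls strongly away from the target gets a negative weight, so its pull is reversed. For larger $m$, the direction put to the vote is a robust location estimate computed inside the span of some of the observations.

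**Theorem 3.2.** *For every $m\ge2$ there is a continuous equivariant kernel with $|\psi|\le3$ and $K(\psi)\le C$ such that*

$$
(\theta^*-\theta)\cdot\Psi(g,\theta)\ge c\,t\min\{1,t\sqrt{m/d}\} \tag{3.2}
$$

*whenever $g\in\mathcal G(\theta^*)$ and $t=|\theta-\theta^*|\ge C\{1+(d/m)^{1/4}\}$. The inequality remains true if $f_{\theta^*}$ is replaced by any distribution with mean $\theta^*$ and covariance at most $I$.*

The proof is in Appendix A. By (3.2), there is no root outside the stated ball. By Brouwer's theorem, there is one inside.

Distant outliers can also be ignored completely, as in Fujisawa (2013). Let $2\le m\le d$ with $d$ large. Multiply the kernel by $\prod_i\chi(|x_i|)$, where $\chi$ decreases continuously from one at $4\sqrt d$ to zero at $5\sqrt d$. Up to a positive factor, this replaces $g$ by its normalized weighted version. For $t\le\sqrt d$, that version is within total variation $Ce^{-2d}$ of $\mathcal G(\theta^*)$, so the sign in (3.2) is preserved. Hence a root exists, and all roots within $\sqrt d$ of $\theta^*$ obey the same bound. If all outliers are farther than $5\sqrt d$ from $\theta^*$, then $\theta^*$ is an exact root.

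### 3.2. Lower bound

**Theorem 3.3.** *Let $\psi$ be equivariant of order $m$ with $K=K(\psi)<\infty$, and let $t=|\theta-\theta^*|$. Suppose that either $m=1$ and $t\le c\sqrt d$, or $m\ge2$ and*

$$
1\le t\le\frac{c\,(d/m)^{1/4}}{1+\log K/\log m}.
$$

*Then $\Psi(g,\theta)=0$ for some $g\in\mathcal G(\theta^*)$.*

The proof is in Appendices B and C. For $m\ge2$, the outliers form a mixture of normal distributions centered on the line through $\theta$ and $\theta^*$. Part of them cancels the low odd moments about $\theta$, so that the kernel can hardly tell on which side the target lies. The rest imitates a clean sample centered close to $\theta$, on either side. If neither side produced a root, the kernel would have almost no slope at the model.

To deduce Theorem 3.1, two facts remain. The upper bound for $m=1$ is given by a smoothed spatial sign (Appendix A). The constant term in the lower bound holds because $\mathcal G(\theta_1)$ and $\mathcal G(\theta_2)$ intersect when $|\theta_1-\theta_2|\le c$.

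## 4. General kernels and minimum divergence

A root is usually confined to a ball by showing that $\Psi$ points inward on the boundary. For bounded order, this condition fails below the fourth root of the dimension, up to a logarithm, even without equivariance or a bound on the standardized variance. Every kernel can be symmetrized in its arguments without changing $\Psi$.

**Theorem 4.1.** *Let $m\ge2$ and fix $\theta$. Suppose that $\psi(\cdot\,;\theta)$ is bounded, symmetric in its $m$ arguments and not identically zero. If*

$$
1\le t\le\frac{c\,(d/m)^{1/4}}{m+\log d},
$$

*then there are $\theta^*$ with $|\theta^*-\theta|=t$ and $g\in\mathcal G(\theta^*)$ such that $(\theta^*-\theta)\cdot\Psi(g,\theta)<0$.*

One may also hope to avoid bad roots by minimizing a divergence. Let

$$
D(g,\theta)=\mathrm E_g\,\varphi(x_1-\theta,\dots,x_m-\theta),
$$

where $|\varphi|\le1$ and $\varphi$ is invariant under a common orthogonal transformation of its arguments. Call $\theta$ a $\tau$-minimizer if $D(g,\theta)\le\inf D(g,\cdot)+\tau$.

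**Theorem 4.2.** *Let $m\ge1$ and $0<\tau<1$.*

*(i) For every such $\varphi$, there are $\theta^*$, $g\in\mathcal G(\theta^*)$ and a $\tau$-minimizer $\theta$ with*
$$|\theta-\theta^*|\ge c\,(d/m)^{1/4}/\log(2m/\tau).$$

*(ii) There is such a $\varphi$ for which, if $\tau\le c$ and $g\in\mathcal G(\theta^*)$, all $\tau$-minimizers satisfy*
$$|\theta-\theta^*|\le C\{1+(d/m)^{1/4}\}.$$

Thus minimization helps at order one. At higher orders it gains at most a logarithmic factor, as long as the tolerance is not smaller than a power of $1/d$. The proofs are in Appendices D and E.

## 5. Regression case

Let $f_{\theta^*}$ now be the distribution of $(x,y)$, where $y=\theta^*\cdot x+e$, and $x\sim N(0,I_d)$ and $e\sim N(0,1)$ are independent. The contamination $\delta$ is any distribution of $(x,y)$. The sets $\mathcal G(\theta^*)$ and the maximal bias are defined as before.

A kernel is called equivariant if it is a function of the pairs $(x_i,r_i)$, where $r_i=y_i-\theta\cdot x_i$, and for some $p$,

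$$
\psi\big((Ox_i,ar_i)_{i\le m}\big)=a^pO\,\psi\big((x_i,r_i)_{i\le m}\big)
$$

for all orthogonal $O$ and all $a>0$. Least squares, least absolute deviations and pairwise rank equations are of this form, also after weighting by functions of the $|x_i|$. We define $K(\psi)$ as before, with $\lambda=d^{-1}\mathrm E_{f_0}[\psi\cdot\sum_i r_ix_i]$.

**Theorem 5.1.**

*(i) Let $\psi$ be equivariant with $K=K(\psi)<\infty$ and $2\le m\le cd/\log^6(dK)$. Then every $\theta\in\mathbb R^d$ is a root for some $g\in\mathcal G(\theta^*)$. In particular, $B(\psi)=\infty$.*

*(ii) There is an equivariant kernel of order at most $Cd$ with $K(\psi)\le C$ and $B(\psi)\le C$.*

*(iii) If $d\ge C$ and $2\le m\le d^{1/8}$, then for any kernel as in Theorem 4.1 the conclusion of that theorem holds for every $t>0$.*

The proof is in Appendix F. Order one is covered by adding an unused argument. The vanishing breakdown point of generalized M-estimators therefore persists, within this class, until the order is nearly the dimension.

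## 6. Discussion

For location, the choice of weight affects the optimal maximal bias only through a constant, whereas the order of the equation changes its rate. Since polynomial-time estimators with dimension-free bias exist, the obstruction comes from the form of the estimator and not from computational difficulty. The influence function does not detect the change. It has norm of order $\sqrt d$ for (3.1), although the bias at a fixed $\varepsilon$ is $O(d^{1/4})$.

Three problems are left open. The dependence of the constants on $\varepsilon$ has not been optimized. For arbitrary bounded kernels, Theorem 4.1 gives an outward direction but not a root, and its dependence on $m$ does not match the upper bound. Joint equations for location and scatter have not been treated.

## Appendix A: Proof of Theorem 3.2

Take $\theta=0$ and $\theta^*=tv$ with $|v|=1$. Choose $b$ so that $(1-\varepsilon)(1-b^{-2})=1/2+c_0$. By Chebyshev's inequality, for every unit vector $w$,

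$$
g\{|w\cdot(x-\theta^*)|<b\}\ge 1/2+c_0. \tag{A.1}
$$

Put $S(w)=\mathrm E_g\,\mathrm{sign}(w\cdot x)$. If $t|w\cdot v|\ge b$, then (A.1) gives $\mathrm{sign}(w\cdot v)S(w)\ge2c_0$. Treating the case $t|w\cdot v|<b$ by $|S|\le1$, we obtain

$$
(w\cdot v)\{a+S(w)\}\ge c_0|w\cdot v|-3b/t\qquad(|a|\le c_0). \tag{A.2}
$$

This also holds for $w=0$. We define the direction of the zero vector to be zero.

Let $M$ be a large constant, $\ell=\max\{1,\lfloor m/M\rfloor\}$ and $V=\mathrm{span}(x_1,\dots,x_\ell)$. Let $\Pi$ be the projection onto $V$. With probability at least $1/2$, the number $j$ of these observations that come from the target is at least $\ell/2$. Their sum divided by $\sqrt j$ is $\sqrt j\,tv+z\in V$, where $z$ has mean zero and covariance at most $I$. With conditional probability at least $1/2$, we have $|v\cdot z|\le2$ and $|z|\le2\sqrt d$. Hence, for $t\ge4$, with probability at least $1/4$,

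$$
|\Pi v|\ge\frac{\sqrt j\,t/2}{\sqrt j\,t+2\sqrt d}\ge q:=c\min\{1,t\sqrt{m/d}\}. \tag{A.3}
$$

The condition on $t$ makes $tq$ larger than any prescribed constant.

If $\ell=1$, let $u$ be the direction of $x_1$, so that $|u\cdot v|=|\Pi v|$. If $\ell\ge2$, let $u$ be the direction of $T$, the minimizer of smallest norm of the convex function

$$
z\in V\ \longmapsto\ \sup_{w\in V,\,|w|=1}\Big|w\cdot z-\operatorname*{med}_{\ell<i<m}w\cdot x_i\Big|,
$$

with $T=0$ if $V=\{0\}$. The medians use at least $(M-2)\ell$ observations that are independent of $V$. Apply (A.1) and the Vapnik–Chervonenkis inequality to the halfspaces of $V$. For large $M$, with conditional probability at least $15/16$, every median is within $b$ of $w\cdot\theta^*$, and then

$$
|T-t\Pi v|\le2b. \tag{A.4}
$$

If $tq\ge6b$, then (A.3) and (A.4) give $u\cdot v=u\cdot\Pi v\ge q/2$. In both cases, $\mathrm E|u\cdot v|\ge q/10$.

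Let $\bar u$ be the direction of $x_1+\dots+x_{m-1}$, and set

$$
\psi_0=u\,\mathrm{sign}(u\cdot x_m)+\bar u\,\{c_0+\mathrm{sign}(\bar u\cdot x_m)\}.
$$

This kernel is equivariant and bounded by 3. Since $x_m$ is independent of $(u,\bar u)$, inequality (A.2) gives

$$
v\cdot\mathrm E_g\psi_0\ge c_0q/10-6b/t\ge c_0q/20 .
$$

At the model, the two sign terms contribute nonnegative amounts to $\lambda$. Therefore

$$
\lambda\ge c_0d^{-1}\mathrm E|x_1+\dots+x_{m-1}|\ge c\sqrt{m/d}.
$$

Finally, let $\psi(x_1,\dots,x_m)=\mathrm E\,\psi_0\big((x_i+z_i)/\sqrt2,\ i\le m\big)$, with independent standard normal $z_i$. This kernel is continuous, and its slope is that of $\psi_0$ divided by $\sqrt2$. The transformed target has mean $tv/\sqrt2$ and covariance at most $I$, so the preceding bound proves (3.2). ∎

For $m=1$, smooth $\psi_0=x/|x|$ in the same way. Its slope is at least $c/\sqrt d$. Also $v\cdot\mathrm E_g\psi_0\ge(1-\varepsilon)(1-2\sqrt d/t)-\varepsilon$, which is positive for $t\ge C\sqrt d$.

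## Appendix B: Two lemmas

From now on, let

$$
R=\{d/(600m)\}^{1/4},
$$

and let $\Delta_y$ denote the point mass at $y$.

**Lemma B.1.** *Let real numbers $e_j$ be given for odd $j\le k$, with $\sum_j|e_j|(k/R)^j/j!\le\varepsilon/2$. There is a positive measure $\nu$ on $[-R,R]$ of mass $\varepsilon/2$, depending measurably on $(e_j)$, whose $j$th moment is $e_j$ for each odd $j\le k$.*

*Proof.* By V. A. Markov's coefficient inequality (Rivlin, 1990), a polynomial of degree at most $k$ that is bounded by one on $[-R,R]$ has $j$th coefficient at most $(k/R)^j/j!$ in absolute value. By the Hahn–Banach and Riesz theorems, this coefficient is represented by a signed measure $\nu_j$ of at most that total variation.

The measure $\sum_je_j\nu_j$ has the required odd moments. Write it as $\nu^+-\nu^-$, and replace $-\nu^-$ by the mirror image of $\nu^-$. This preserves the odd moments. Put the remaining mass at zero. ∎

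Taking $e_j=-(1-\varepsilon/2)t^j$, we see that for $0\le t\le\varepsilon R/(4k)$ there is a probability measure

$$
\mu=(1-\varepsilon/2)\Delta_t+\nu\ \text{ on }[-R,R]\ \text{ whose odd moments up to order }k\text{ vanish.} \tag{B.1}
$$

To treat both models together, let $P_0$ be the distribution of $(x,r)$, where $x\sim N(0,I_d)$ and $r\sim N(0,1)$ are independent. In the location model $r$ is ignored. Let $h_j$ be the orthonormal Hermite polynomials. A *profile* is a square integrable, possibly complex, function

$$
L(s,r)=\sum_{j\ge0}a_j(r)h_j(s).
$$

Write

$$
|L|_j^2=\mathrm E|a_j(r)|^2,\qquad N_L(\rho)=\sum_j|L|_j^2\rho^j,\qquad L^+=L,\qquad L^-(s,r)=L(-s,r).
$$

For a unit vector $v$, we regard $L_v(x,r)=L(v\cdot x,r)$ as a density with respect to $P_0$. The mixture $\int N(sv,I)\,d\mu(s)$ has the profile with $a_j=\int s^jd\mu/\sqrt{j!}$.

Let $v,v'$ be independent and uniform on the sphere, and let $\rho=v\cdot v'$. The Hermite identity $\mathrm E\,h_i(v\cdot x)h_j(v'\cdot x)=1\{i=j\}\rho^j$ gives, for any profiles $L^1,\dots,L^m$,

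$$
\Big\|\mathrm E_v\big[v\,L^1_v\otimes\dots\otimes L^m_v\big]\Big\|^2_{L^2(P_0^m)}
=\mathrm E\Big[\rho\prod_iN_{L^i}(\rho)\Big]
\le\mathrm E\Big[|\rho|\prod_iN_{L^i}(|\rho|)\Big]. \tag{B.2}
$$

For $\psi\in L^2(P_0^m)$, define

$$
F(L)=\mathrm E_v\Big[v\cdot\int\psi\,L_v^{\otimes m}\,dP_0^m\Big].
$$

Replacing $v$ by $-v$ shows that $F(L^-)=-F(L)$. If $\psi$ is equivariant, the integral is fixed by every orthogonal map that fixes $v$, and it equals $F(L)v$ for every $v$.

Call $L$ *admissible* if $L\ge0$, $a_0\equiv1$, $|L|_1^2\le\sqrt d/m$, and $|L|_j^2\le1+R^{2j}/j!$ for $j\ge2$.

**Lemma B.2.** *Let $m\ge2$ and $4\le k\le R$. Let $P$ and $A$ be admissible, with*

$$
\sum_{j\le k,\ j\text{ odd}}|A|_j^2\le m^{-k/2}. \tag{B.3}
$$

*(i) We have $|F(A)|\le C\|\psi\|d^{-1/4}m^{1-k/4}$.*

*(ii) There is $\omega=\omega(\varepsilon)>0$ with the following property. If*
$$|F(P)|>C\|\psi\|d^{-1/4}m^{\omega(1-k/4)},$$
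*then $F(aP^\pm+(1-a)A)=0$ for some $a\in[0,\varepsilon/2]$ and one of the two signs.*

*Proof.* Since $R\ge1$, we have $d\ge1200$. The density of $\rho$ is at most $C\sqrt d(1-\rho^2)^{(d-3)/2}$. Hence

$$
\mathrm E\big[|\rho|e^{26\sqrt d|\rho|}(1-\rho^2)^{-d/4}\big]
\le C\sqrt d\int_0^\infty\rho\,e^{26\sqrt d\rho-d\rho^2/8}d\rho\le C/\sqrt d. \tag{B.4}
$$

Let $L=zP+(1-z)A$, where $z$ is complex and $|z|\le2$. As $|z|+|1-z|\le5$, for $0\le\rho<1$ we have

$$
N_L(\rho)\le1+25\Big\{\frac{\sqrt d\rho}m+(e^{R^2\rho}-1-R^2\rho)+\frac{2\rho^2}{1-\rho^2}\Big\}
\le e^{25\sqrt d\rho/m}(1-\rho^2)^{-75R^4}. \tag{B.5}
$$

The second step uses $e^u-u\le e^{u^2}$, Bernoulli's inequality, $e^{\rho^2}\le(1-\rho^2)^{-1}$ and $R\ge1$. The same bound holds with $A^-$ in place of $A$. Since $75mR^4=d/8$, it follows from (B.2) and (B.4) that the polynomial $p(z)=F(zP+(1-z)A)$ satisfies

$$
|p(z)|\le C\|\psi\|d^{-1/4}\qquad(|z|\le2). \tag{B.6}
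$$

Next, $A-A^-$ has only odd terms. We have $k\le R^2\le\sqrt{d/m}$ and $\rho^k\le(k/\sqrt d)^ke^{\sqrt d\rho}$. Thus (B.3) gives

$$
N_{A-A^-}(\rho)\le4m^{-k/2}+4\sum_{j>k}\frac{(R^2\rho)^j}{j!}+\frac{4\rho^k}{1-\rho}
\le\frac{16\,m^{-k/2}e^{\sqrt d\rho}}{1-\rho^2}.
$$

For $a\in[0,1]$, replace $aP+(1-a)A$ by $aP+(1-a)A^-$ in the $m$ factors of $F$, one at a time. Each of the $m$ differences has one factor $(1-a)(A-A^-)$, and its other factors obey (B.5). By (B.2), (B.4) and $F(L^-)=-F(L)$,

$$\big|F(aP+(1-a)A)+F(aP^-+(1-a)A)\big|\le C\|\psi\|d^{-1/4}m^{1-k/4}. \tag{B.7}
$$

Taking $a=0$ proves (i).

For (ii), suppose that there is no zero. The two terms in (B.7) are continuous in $a$ and agree at $a=0$, so they have the same sign on $[0,\varepsilon/2]$. Hence $|p|$ is bounded on this interval by the right side of (B.7).

The two-constants theorem (Ransford, 1995) states that if $|p|\le H$ on the disc $|z|\le2$ and $|p|\le H\eta$ on the interval, with $\eta\le1$, then $|p(1)|\le H\eta^\omega$. Here $\omega>0$ is the harmonic measure of the interval at the point 1 in the slit disc. Since $p(1)=F(P)$, this and (B.6) contradict the hypothesis. ∎

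## Appendix C: Proof of Theorem 3.3

Take $\theta=0$ and $\theta^*=tv$.

*Order one.* Equivariance gives $\psi(x)=w(|x|)x/|x|$ and $\mathrm E_{f_{tv}}\psi=hv$ for a scalar $h$. Under $f_{tv}$, the conditional mean of $v\cdot x/|x|$ given $|x|$ is nonnegative. Its unconditional mean vanishes at $t=0$, and its derivative in $t$ is at most $\mathrm E|x|^{-1}\le(d-3)^{-1/2}$. Hence

$$
|h|\le t(d-3)^{-1/2}\sup|w|.
$$

If $h=0$, there is nothing to prove. Otherwise, for $t\le\varepsilon\sqrt{d-3}/2$, there is a point $y\in\mathbb Rv$ such that $v\cdot\psi(y)$ has the sign opposite to $h$ and absolute value at least $|h|/\varepsilon$. Then zero is a root for $(1-a)f_{tv}+a\Delta_y$ with some $a\le\varepsilon$.

*Order at least two.* Let $P$ be the profile of $f_{t_0v}$, where

$$
u:=mt_0^2=\sqrt{d/(600K)}.
$$

It is admissible because $t_0^2\le\sqrt d/m$ and $t_0\le R$. Write

$$
P_v^{\otimes m}=1+t_0v\cdot\sum_ix_i+H_v .
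$$

The inner product of $H_v$ and $H_{v'}$ is $e^{u\rho}-1-u\rho$. Since $\mathrm E\rho^{2i}\le(2i-1)!!/d^i$,

$$
|F(P)-\lambda t_0|^2\le\|\psi\|^2\,\mathrm E[\rho(e^{u\rho}-1-u\rho)]
\le\|\psi\|^2\frac ud\big(e^{u^2/(2d)}-1\big)\le\frac{\|\psi\|^2u}{600Kd}.
$$

On the other hand, $\lambda^2t_0^2=\|\psi\|^2u/(Kd)$. Therefore

$$
|F(P)|\ge c\|\psi\|d^{-1/4}K^{-3/4}.
$$

Choose $k=\lceil C(1+\log K/\log m)\rceil$ so large that this exceeds the threshold of Lemma B.2(ii). The assumption on $t$ gives $1\le t\le\varepsilon R/(4k)$, and in particular $k\le R$. Let $A$ be the profile of $\int f_{sv}\,d\mu(s)$, with $\mu$ from (B.1). It is admissible, and the sum in (B.3) is zero.

The lemma gives $L=aP^\pm+(1-a)A$ with $F(L)=0$. For $g=L_vP_0$, equivariance gives $\Psi(g,0)=F(L)v=0$. The integral converges absolutely by the Cauchy–Schwarz inequality. Finally, $g\ge(1-\varepsilon/2)^2f_{tv}$, so $g\in\mathcal G(tv)$. ∎

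## Appendix D: Proof of Theorem 4.1

Take $\theta=0$ and scale the kernel so that $\sup|\psi|=1$. Choose $y=(y_1,\dots,y_m)$ with $|\psi(y)|\ge1/2$. Let $k=\lceil C(m+\log d)\rceil$, construct $A$ from (B.1), and put $G_v=A_vP_0$. For $\sigma\in\{0,1\}^m$, let

$$
\nu_\sigma=\frac\varepsilon{2m}\sum_i\sigma_i\Delta_{y_i},\qquad
J_\sigma(v)=v\cdot\int\psi\,d(G_v+\nu_\sigma)^m .
$$

The measure $G_v+\nu_\sigma$ is a positive multiple of a member of $\mathcal G(tv)$. If the conclusion fails, then $J_\sigma(v)\ge0$ for all $\sigma$ and $v$. Polarization gives

$$
\sum_\sigma(-1)^{m-\sum_i\sigma_i}J_\sigma(v)=m!\Big(\frac\varepsilon{2m}\Big)^m v\cdot\psi(y).
$$

Taking absolute values and averaging over $v$, we obtain

$$
c\Big(\frac\varepsilon{2e}\Big)^m d^{-1/2}\le\sum_\sigma\mathrm E_vJ_\sigma(v).
$$

Each expectation on the right equals $F(A)$ for the kernel

$$
(x_1,\dots,x_m)\longmapsto\int\psi\,d(\Delta_{x_1}+\nu_\sigma)\cdots d(\Delta_{x_m}+\nu_\sigma),
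$$

which is bounded by $2^m$. By Lemma B.2(i), the sum is at most $C4^mm^{1-k/4}$. This is a contradiction when the constant in $k$ is large. ∎

## Appendix E: Proof of Theorem 4.2

*(i)* Let $k=\lceil C\log(2m/\tau)\rceil$ and $t=\varepsilon R/(4k)$. With $\mu$ from (B.1), put

$$
g_\pm=\int f_{\pm sv}\,d\mu(s)\in\mathcal G(\pm tv).
$$

We claim that

$$
|D(g_+,\theta)-D(g_-,\theta)|\le Cm2^{-k}\le\tau/4\qquad(|\theta|\le2t). \tag{E.1}
$$

Write $\theta=av+w$ with $w\perp v$, and take a linear hyperplane that contains $v$ and is orthogonal to $w$. By invariance of $\varphi$, we may take $v$ uniform on the unit sphere of this hyperplane, whose dimension is $d'=d-1$. The remaining coordinate of $x-\theta$ is independent of the others and has the same law in both cases.

Within the hyperplane, each observation has the form $s_iv+z_i$ with $z_i$ standard normal. The two laws of $s_i$ are supported on $[-2R,2R]$ and have the same moments up to order $k$. Change these laws one index $i$ at a time, and condition on $(s_j,x_j)_{j\ne i}$. The conditional density of $v$ is proportional to $e^{v\cdot y}$, where $y=\sum_{j\ne i}s_jx_j$.

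Let $v'$ be a conditionally independent copy of $v$, and put $\beta=16R^2$. By the Hermite identity and the Cauchy–Schwarz inequality, the squared $L^1$ distance caused by one change is at most

$$
4\,\mathrm E\sum_{j>k}\frac{(4R^2|v\cdot v'|)^j}{j!}\le4^{1-k}\,\mathrm Ee^{\beta|v\cdot v'|}.
$$

Let $Z(b)$ be the mean of $e^{bv_1}$ under the uniform distribution on the sphere. Its power series shows that $Z'(b)\le bZ(b)/d'$ for $b\ge0$. Therefore

$$
\mathrm Ee^{\pm\beta v\cdot v'}=\mathrm E\frac{Z(|y\pm\beta v|)}{Z(|y|)}
\le\mathrm E\exp\Big\{\frac{2\beta|v\cdot y|+\beta^2}{2d'}\Big\}.
$$

Given the $s_j$, the variable $v\cdot y$ is normal with mean and variance both equal to $\sum_{j\ne i}s_j^2\le4mR^2$. Since $mR^4=d/600$, the last expectation is bounded by a constant. Summing over the $m$ changes proves (E.1).

Suppose that all $\tau$-minimizers for $g_\pm$ are at distance less than $t$ from $\pm tv$. Let $\theta_\pm$ be $\tau/4$-minimizers. By (E.1),

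$$
D(g_+,\theta_-)\le D(g_-,\theta_+)+\tau/2\le\inf D(g_+,\cdot)+\tau .
$$

Thus $\theta_-$ is a $\tau$-minimizer for $g_+$. But $|\theta_--tv|>t$, a contradiction.

*(ii)* We use the notation of Appendix A. If $\ell\ge2$, take $\varphi=1\{|T|>2b\}$. By (A.4), $D(g,\theta^*)\le1/16$. By (A.3) and (A.4), $D(g,\theta)\ge15/64$ outside the stated ball.

If $\ell=1$, then $m<2M$, and we take $\varphi=1\{|x_1|^2>d+C_1\sqrt d\}$. Under the target, $|x_1-\theta|^2$ has mean $d+t^2$ and variance $2d+4t^2$. For large $C_1$, Chebyshev's inequality gives $D(g,\theta^*)\le1/2-c_0$. It also gives $D(g,\theta)\ge1/2+c_0$ when $t^2\ge C\sqrt d$. ∎

## Appendix F: Proof of Theorem 5.1

Take $\theta=0$ and $\theta^*=tv$, and divide the response by $\sqrt{1+t^2}$. In (i), this multiplies $\Psi$ by a positive number. In (iii), it is absorbed into the kernel. By Mehler's formula, the target now has the profile

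$$
M_\kappa(s,r)=\sum_j\kappa^jh_j(r)h_j(s),\qquad\kappa=t/\sqrt{1+t^2}<1 .
$$

Let $k\ge4$ and $r_0=4\sqrt{k\log m}$, and suppose that

$$
R\ge8kr_0/\varepsilon. \tag{F.1}
$$

Then $k\le R$. For $|r|\le r_0$, $j\le k$ and a standard normal $z$,

$$
|\sqrt{j!}\,h_j(r)|=|\mathrm E(r+\mathrm iz)^j|\le(r_0+\sqrt k)^j\le(2r_0)^j .
$$

For such $r$, let $\nu_r$ be given by Lemma B.1 with $e_j=-(1-\varepsilon/2)\kappa^j\sqrt{j!}\,h_j(r)$. For $|r|>r_0$, let $\nu_r=(\varepsilon/2)\Delta_0$. Let $A$ be the sum of $(1-\varepsilon/2)M_\kappa$ and the profile of the measure under which $r$ is standard normal and $x$ has the conditional measure $\int N(sv,I)\,d\nu_r(s)$.

Then $a_0\equiv1$ and $|A|_j\le\max\{1,R^j/\sqrt{j!}\}$. Gaussian hypercontractivity gives $\mathrm Eh_j^4\le9^j$, so

$$
\sum_{j\le k,\ j\text{ odd}}|A|_j^2\le\sum_{j=1}^k\mathrm E\big[h_j(r)^21\{|r|>r_0\}\big]
\le9^ke^{-r_0^2/4}\le m^{-k/2}.
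$$

Hence $A$ is admissible and satisfies (B.3), whatever the value of $t$.

*(i)* Take $P=M_{\kappa_0}$ with $\kappa_0=c/\sqrt{mdK}$. This profile is admissible. The squared norm of $P_v^{\otimes m}-1-\kappa_0v\cdot\sum_ir_ix_i$ is

$$
(1-\kappa_0^2)^{-m}-1-m\kappa_0^2\le Cm^2\kappa_0^4 .
$$

Since $|\lambda|=\|\psi\|\sqrt{m/(dK)}$, we obtain $|F(P)|\ge|\lambda|\kappa_0/2\ge c\|\psi\|/(dK)$. This exceeds the threshold of Lemma B.2(ii) for $k=\lceil C\log(dK)/\log m\rceil$. Then $kr_0\le C\log^{3/2}(dK)$, so (F.1) follows from the assumption on $m$. The lemma produces a root as in Appendix C.

*(iii)* For $k=\lceil C(m+\log d)\rceil$, we have $m(kr_0)^4\le Cd^{7/8}\log^2d$. Thus (F.1) holds for large $d$, and the argument of Appendix D applies with the present $A$.

*(ii)* Let $m=\lceil Cd\rceil$. We use the least median of squares estimator (Rousseeuw, 1984). Minimize over $\beta$ the $\lceil m/2\rceil$th smallest of the values $|r_i-\beta\cdot x_i|$. Let $\hat\sigma$ be the minimum, and let $\hat\beta$ be the center of the smallest ball containing all minimizers. Put

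$$
\psi=\hat\beta/(|\hat\beta|^2+\hat\sigma^2)^{1/2},
$$

with $\psi=0$ if $\hat\sigma=0$ or the set of minimizers is unbounded. This kernel is equivariant and bounded by one. Changing $\theta$ only translates $\hat\beta$, so $\Psi$ is continuous in $\theta$.

At $\beta=\theta^*-\theta$, the absolute residual is at most $b$ with $g$-probability at least $1/2+c_0$. This probability is at most $1/2-c_0$ when $|\beta-(\theta^*-\theta)|\ge C$. An exact fit has probability at most $\varepsilon$ for every $\beta$. The Vapnik–Chervonenkis inequality for slabs now shows that, with probability at least $0.9$,

$$
0<\hat\sigma\le b,\qquad|\hat\beta-(\theta^*-\theta)|\le C .
$$

For $t\ge C$, with a larger constant, this gives $v\cdot\Psi\ge0.9/2-0.1>0$. Hence a root exists and $B(\psi)\le C$.

Differentiating in $\theta$ and taking the trace, we see that $\lambda$ is at least $1-1/d$ times the expectation of $(|\hat\beta|^2+\hat\sigma^2)^{-1/2}$ over the event above. Thus $\lambda\ge c$ and $K(\psi)\le Cm/d\le C$. ∎
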